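\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\scr}{\operatorname{sc}}

\title{How Much Memory Does Approximate Optimal Control Need Under Summable Time Weights?\\ Screening Numbers and Recursive Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hankel rank measures the memory needed to evaluate a time-weighted reward stream exactly. We study the memory needed to optimize one approximately. Fix weights $w$ with $\|w\|_1\le1$ and rewards in $[0,1]$. Let $k_w(\eps)$ be the least number of coordinates per state with which a fixed continuous backward recursion computes optimal values within $\eps$, in every finite decision problem and at every finite horizon. Let $\scr_w(\eps)$ be the largest number of time shifts of $w$ that select different streams from a common menu, each by a margin $\eps$. We prove
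\[
\scr_w(3\eps)-1\le k_w(\eps)\le\Lambda\,\scr_w(\eps/\Lambda).
\]
Here $\Lambda=N^{o(1)}$, where $N$ bounds both $1/\eps$ and the effective horizon, and $\Lambda$ is polylogarithmic in $N$ at bounded Hankel rank. The recursion also yields $\eps$-optimal policies. It uses no calendar time, although one coordinate counts completed backups. For weights proportional to $(n+1)^{-\beta}$ with $\beta>1$, the dimension is $\eps^{-1/(\beta+1)}$ up to logarithms. Weights of Hankel rank $2q+1$ can require $2^q-1$ coordinates at accuracy $1/(9q^2)$. The results concern storage and do not bound running time.
\end{abstract}

\section{Introduction}

Evaluating a policy and choosing one make different demands on a recursion. Evaluation is linear in the continuation, so a few coordinates can stand in for many weightings of the future. Optimization takes a separate maximum for each weighting, and linear relations among weightings do not survive those maxima.

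We consider the criteria
\[
E_w(x)=\sum_{n\ge0}w_nx_n,\qquad w\in\ell^1,
\]
where $x$ is the stream of expected stage rewards of a policy in a finite Markov decision process (MDP). Xu \cite{xu} proved that exact evaluation through a continuous state, without calendar time, needs exactly as many coordinates as the rank of the Hankel matrix $(w_{i+j})$. That work leaves aside both optimal control and approximation. We treat the two together.

\subsection{Screening and main results}

A continuation that begins $j$ stages from now is valued with the shifted weights $w^j=(w_j,w_{j+1},\ldots)$. We call $j$ its \emph{lag}. A recursion without calendar time does not know the lag, so its state must serve all lags at once.

A set of lags is \emph{$\eps$-screened} if there is a menu of streams, one for each lag, in which every lag prefers its own stream to all the others by at least $\eps$. The \emph{screening number} $\scr_w(\eps)$ is the largest size of such a set. It measures the disagreement among dated selves studied by Strotz \cite{strotz}. Its definition involves a single choice and no dynamics.

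Theorem~\ref{thm:main} shows that this static quantity determines the dimension of approximate Bellman recursion for every absolutely summable $w$. The bounds match up to a factor $N^{o(1)}$ in dimension and accuracy, where $N$ bounds $1/\eps$ and the effective horizon. Positivity, monotonicity and smoothness of $w$ are not assumed. If the shifts of $w$ lie close enough to an $r$-dimensional space, the factor is polynomial in $r\log N$.

The upper bound is the main difficulty. The state must be compressed after every backup, and the usual error analysis then demands accuracy $\eps/N$ at each stage. We avoid this loss by \emph{delegation}. Lags receive random seniorities. A lag may be dropped only if a more senior lag has nearly the same regret for every feasible stream. The dropped lag then adopts the senior lag's policy and inherits its smaller error, so its own past errors no longer count.

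For this to save memory, the lags must fall into few groups of nearly equal regret. Proposition~\ref{prop:cells} bounds the number of groups by the screening number. Its proof uses the shift structure of the weights, through an estimate for random walks on $\mathbb Z$.

The theorem separates control from evaluation. A mixture of two slow discount rates is evaluated exactly with two coordinates, but can need about $\eps^{-1/2}$ for control. Summable power-law weights are evaluated within $\eps$ with $O(\log^2(1/\eps))$ coordinates, but need a power of $1/\eps$ for control, and we find that power.

\subsection{Positioning and scope}

Optimality here means optimality for the weights fixed at the initial date, that is, with precommitment. The recursion starts from a terminal state, as value iteration does, and must be accurate after every number of backups. We do not claim that its states converge to a fixed point.

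Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:main} states the theorem and proves the lower bound. Sections~\ref{sec:cells} and~\ref{sec:prune} prove the upper bound. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:related} compares the result with earlier work.

\section{Setup and memory notions}\label{sec:setup}

\subsection{Decision trees and expected-reward streams}

Let $X=[0,1]^{\mathbb N_0}$, with the product topology, and write $c\oplus x=(c,x_0,x_1,\ldots)$. Throughout, $w$ is real and $\|w\|_1\le1$. Put
\[
y_x(j)=\langle w^j,x\rangle,\qquad m_j=\|w^j\|_1,\qquad [N]=\{0,\ldots,N-1\}.
\]

A \emph{decision tree} of depth $0$ is a leaf. A tree $\mathcal T$ of depth $h+1$ has finitely many actions $a$ with rewards $c_a\in[0,1]$, finitely many successor trees $\mathcal T_b$ of depth $h$, and transition probabilities $p_{ab}$. Policies may be randomized and history dependent. Each policy generates a stream of expected rewards, which we pad with zeros and call \emph{achievable}. Let $\operatorname{val}(\mathcal T)$ be the maximum of $E_w$ over achievable streams.

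Unrolling a finite MDP for $h$ stages gives such a tree. Its value is within $m_h$ of the infinite-horizon optimal value.

\subsection{Bellman schemes}

\begin{definition}[Control dimension]
A \emph{$k$-dimensional Bellman scheme} consists of a leaf state in $\R^k$, a continuous output map $o:\R^k\to\R$, and, for each number of actions and of successors, a continuous backup $F$. It assigns states to trees by
\[
z(\mathcal T)=F\bigl((c_a)_a,(p_{ab})_{a,b},(z(\mathcal T_b))_b\bigr)\in\R^k.
\]
The scheme is \emph{$\eps$-accurate} if $|o(z(\mathcal T))-\operatorname{val}(\mathcal T)|\le\eps$ for every tree of every depth. The least dimension of an $\eps$-accurate scheme is $k_w(\eps)$.
\end{definition}

On an MDP, a scheme is value iteration with $k$ numbers per state.

\begin{remark}
The state depends on the continuation alone, so it cannot tell how many stages precede that continuation. It may record how many backups have been completed. Our construction does so, and that coordinate is included in the dimension.
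\end{remark}

\subsection{Profiles and screened sets}

The \emph{profile} of a nonempty compact set $Q\subseteq X$ is the function $U(j)=\max_{x\in Q}y_x(j)$. Every profile satisfies $|U(j)|\le m_j$, and $|U(j)-y_x(j)|\le m_j$ for all $x\in X$.

\begin{definition}[Screening number]
A set $I\subseteq\mathbb N_0$ is \emph{$\eps$-screened} if there are streams $x^i\in X$, $i\in I$, such that
\[
\langle w^i,x^i-x^j\rangle\ge\eps\qquad\text{for all distinct }i,j\in I.
\]
The largest size of such a set is $\scr_w(\eps)$. The largest size of one contained in $[N]$ is $\scr_w^N(\eps)$.
\end{definition}

Singletons are screened. Every member of a larger $\eps$-screened set has $m_i\ge\eps$. Hence $1\le\scr_w(\eps)<\infty$. Two lags with positively proportional weights cannot belong to the same screened set, which gives the first two rows of Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
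\hline
Weights & Hankel rank & Screening number\\
\hline
Geometric & $1$ & $1$\\
Quasi-hyperbolic & $2$ & at most $2$\\
Two slow discount rates & $2$ & $\eps^{-1/2}$, up to logarithms\\
Power law with exponent $\beta>1$ & $\infty$ & of order $\eps^{-1/(\beta+1)}$\\
Slow discounting with $q$ seasonal cycles & $2q+1$ & at least $2^q$ at $\eps=1/(3q^2)$\\
\hline
\end{tabular}
\caption{The principal examples. Section~\ref{sec:examples} gives the weights and parameter ranges for the last three rows.}\label{tab}
\end{table}

\section{The screening characterization of control memory}\label{sec:main}

\begin{theorem}[Screening number and control dimension]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\|w\|_1\le1$ and $0<\eps<1$. Let $N\ge\max\{16,1/\eps\}$ be an integer with $m_N\le\eps/2$. Then
\begin{equation}\label{eq:main}
\scr_w(3\eps)-1\le k_w(\eps)\le\Lambda\,\scr_w^N(\eps/\Lambda)\le\Lambda\,\scr_w(\eps/\Lambda)
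\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] $\Lambda=\exp\bigl(C\sqrt{\log N\log\log N}\bigr)$, with no further assumption.
\item[(b)] $\Lambda=(r\log N)^C$, provided that all the shifts $w^j$ are within $\ell^1$-distance $\eps/\Lambda$ of one subspace of dimension $r\ge1$. This holds in particular if the Hankel rank is at most $r$.
\end{enumerate}
The scheme that gives the upper bound also determines a deterministic $\eps$-optimal policy on every tree. The policy remembers one integer in $\{0,\ldots,N\}$. It selects each action from that integer, the current stage data, and the states of the immediate successors.
\end{theorem}

If the tails decay polynomially, $N$ can be taken polynomial in $1/\eps$, and case (a) gives an equality of exponents.

\begin{corollary}[Exact polynomial exponent]
If $\|w\|_1\le1$ and $m_n=O(n^{-c})$ for some $c>0$, then
\[
\limsup_{\eps\downarrow0}\frac{\log(1+k_w(\eps))}{\log(1/\eps)}
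=\limsup_{\eps\downarrow0}\frac{\log\scr_w(\eps)}{\log(1/\eps)}.
\]
\end{corollary}

\subsection{A screened menu cannot be compressed}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $I$ be $3\eps$-screened, with $|I|\ge2$. Truncate its streams $x^i$ at a common length large enough that all margins still exceed $2\eps$. Fix $i_0\in I$ and put $I'=I\setminus\{i_0\}$. For $\theta\in[0,1]^{I'}$, let $\mathcal T_\theta$ be the deterministic tree whose only decision, at the root, is among the streams
\[
\theta_ix^i+(1-\theta_i)x^{i_0},\qquad i\in I'.
\]
Let $U_\theta$ be the profile of this menu. If $\theta_i=1$, then $U_\theta(i)\ge y_{x^i}(i)$. If $\theta_i=0$, every item is a mixture of streams $x^j$ with $j\ne i$, so $U_\theta(i)<y_{x^i}(i)-2\eps$.

Consider a scheme of dimension less than $|I'|$. The map $\theta\mapsto z(\mathcal T_\theta)$ is continuous. By the Borsuk--Ulam theorem it takes the same value at two opposite points $\theta$ and $\mathbf1-\theta$ of the boundary of the cube. Choose $i$ with $\theta_i\in\{0,1\}$, and precede both trees by $i$ stages with one action and zero reward. The resulting trees have equal states. Their values $U_\theta(i)$ and $U_{\mathbf1-\theta}(i)$ differ by more than $2\eps$, so the scheme is not $\eps$-accurate.
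\end{proof}

\subsection{Parameters for the upper bound}\label{sec:param}

By increasing $N$ and $C$, we may assume that $N$ exceeds any fixed absolute constant. Put
\[
L=\log N,\quad \Xi=e^{\sqrt{L\log L}},\quad \ell=\lceil\log_2N\rceil+1,\quad
\eta=\frac1{100\ell},\quad \delta_0=\frac{\eps}{4\ell},\quad \xi=\eta\delta_0.
\]
Then $\xi\ge N^{-2}$. Let $T=\lceil10^3d^3\eta^{-2}L\rceil$, where
\[
\begin{array}{lll}
d=\lfloor\Xi^2\rfloor+1, & K=\lceil9T\Xi^{10}\rceil & \text{in case (a)},\\[2pt]
d=r+1, & K=T & \text{in case (b)}.
\end{array}
\]
In case (a), $K\le\Xi^{18}\le N/6$. In case (b), $K\le(rL)^{O(1)}$, and for large $C$ every $w^j$ is within $\xi/K$ of an $r$-dimensional subspace. This is the only form of hypothesis (b) that we use.

\section{Grouping lags by regret}\label{sec:cells}

For a profile $U$ and $0<\delta\le1$, define the family of shifted regret functions on $[N]$,
\[
\mathcal R(U,\delta)=\{U+2\delta-y_x:\ x\in X,\ y_x\le U+\delta\text{ on }[N]\}.
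\]
Its members take values in $[\delta,3]$. We compare lags through the pseudometric
\[
\varrho_{U,\delta}(i,j)=\sup_{R\in\mathcal R(U,\delta)}|\log R(i)-\log R(j)|.
\]
When this distance is small, every feasible stream that is nearly optimal for one lag is nearly optimal for the other.

\begin{proposition}[Few regret cells]\label{prop:cells}
For an absolute constant $C_0$, let
\[
n_*=\lceil C_0K^3L^2\rceil\,\scr_w^N\!\Bigl(\frac{\xi}{168K^3}\Bigr).
\]
For every profile $U$ and every $\delta\in[\xi,1]$, the set $[N]$ has a partition into at most $n_*$ cells of $\varrho_{U,\delta}$-diameter at most $2\eta$.
\end{proposition}

The proof has three parts. Many separated lags with no large screened subset produce a long Markov chain along which every regret is almost a supermartingale. With probability at least one half, the chain stays in a set on which the regrets are nearly low-dimensional. In low dimension such a chain cannot keep making large moves. We begin with the two lemmas needed for the last two parts.

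\subsection{Positive supermartingales in low dimension}

\begin{lemma}\label{lem:det}
Let $0<\eta,\delta\le1$ and $0<\kappa\le\eta^2/(2^{11}d^3)$. Let $Y_0,\ldots,Y_T$ be a Markov chain, not necessarily homogeneous, on a finite set $J$. Let $G\subseteq J$, and let $\mathcal R$ be a finite nonempty family of functions $J\to[\delta,3]$. Suppose that:
\begin{enumerate}
\item[(i)] $\E[R(Y_{t+1})\mid Y_t]\le(1+5\kappa)R(Y_t)$ for all $R\in\mathcal R$ and $t<T$;
\item[(ii)] almost surely, $\max_{R\in\mathcal R}|\log R(Y_{t+1})-\log R(Y_t)|>\eta$ for all $t<T$;
\item[(iii)] one space of functions on $G$, of dimension at most $d$, contains for each $R\in\mathcal R$ a function $g_R$ with $|g_R-R|\le\kappa R$ on $G$;
\item[(iv)] the whole chain lies in $G$ with probability at least $1/2$.
\end{enumerate}
Then $T\le256d^3\eta^{-2}\log(22/\delta)$.
\end{lemma}

\begin{proof}
Let $\mathcal G=\{g_R\}$. Its members take values in $[\delta/2,4]$. By (i) and (iii), whenever $Y_t\in G$,
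\begin{equation}\label{eq:super}
\E[g(Y_{t+1});\,Y_{t+1}\in G\mid Y_t]\le(1+8\kappa)g(Y_t),\qquad g\in\mathcal G.
\end{equation}
Fix coordinates on the span of $\mathcal G$, whose dimension is some $d'\le d$. For $i\in G$ define
\[
\Phi(i)=\max_{g_1,\ldots,g_{d'}\in\mathcal G}\log\frac{|\det(g_1,\ldots,g_{d'})|}{g_1(i)\cdots g_{d'}(i)}.
\]
Any two values of $\Phi$ differ by at most $d\log(8/\delta)$.

Fix $i\in G$ and a maximizing tuple at $i$. By Cramer's rule, each $g\in\mathcal G$ can be written as
\[
g/g(i)=\sum_l\lambda_l\,g_l/g_l(i),\qquad|\lambda_l|\le1.
\]
Evaluating at $i$ gives $\sum_l\lambda_l=1$.

Let $j\in G$ be a possible successor of $i$, and put $u_l=g_l(j)/g_l(i)$. By (ii) and (iii), some $g$ has $|\log(g(j)/g(i))|\ge\eta-3\kappa\ge\eta/2$, and hence $|g(j)/g(i)-1|\ge\eta/4$. Therefore $|u_l-1|\ge\eta/(4d)$ for some $l$. The function $u-1-\log u$ is nonnegative, and at this $u_l$ it is at least $c_0=\eta^2/(64d^2)$. Using the same tuple at $j$, we obtain
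\[
\Phi(j)-\Phi(i)\ge-\sum_l\log u_l\ge c_0+\sum_l(1-u_l).
\]
Write $q_t=\Pr(Y_{t+1}\in G\mid Y_t)$. By \eqref{eq:super}, whenever $Y_t\in G$,
\[
\E[\Phi(Y_{t+1})-\Phi(Y_t);\,Y_{t+1}\in G\mid Y_t]\ge c_0q_t-d(1-q_t)-8\kappa d.
\]
Multiply by the indicator that $Y_0,\ldots,Y_t\in G$, take expectations, and sum over $t<T$. The left side telescopes along each path, and the probabilities of first exit sum to at most one. Thus
\[
d\log(8/\delta)\ge c_0T/2-d-8\kappa dT\ge c_0T/4-d,
\]
which gives the stated bound.
\end{proof}

\subsection{Translates of a convolution power}

Write $e_t$ for the unit mass at $t\in\mathbb Z$.

\begin{lemma}\label{lem:walk}
Let $N$ be sufficiently large, let $1/N\le\theta\le1/2$, and let $\nu$ be a probability measure on $\{-N,\ldots,N\}$. There are an integer $0\le l\le\Xi^{10}/\theta$, a set $G_0\subseteq\operatorname{supp}\nu$ with $\nu(G_0)\ge1-\theta$, and a subspace $E_0\subset\ell^1(\mathbb Z)$ of dimension at most $\Xi^2$, such that
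\[
\operatorname{dist}(e_t*\nu^{*l},E_0)\le N^{-4}\qquad\text{for all }t\in G_0.
\]
\end{lemma}

\begin{proof}
Put $T_0=\lceil\Xi^9/\theta\rceil\le N^2$ and $\rho=1/(3L\Xi^4)$. The Shannon entropy satisfies $H(\nu^{*T_0})\le\log(2T_0N+1)\le4L$. Hence for some $l_0<T_0$ the measure $\mu=\nu^{*l_0}$ satisfies
\[
\sum_t\nu(t)\,\mathrm{KL}(e_t*\mu\,\|\,\nu*\mu)=H(\nu*\mu)-H(\mu)\le4L/T_0.
\]
Let $G_0$ consist of the $t\in\operatorname{supp}\nu$ with $\|e_t*\mu-\nu*\mu\|_1\le\rho/2$. The inequalities of Pinsker and Markov give $1-\nu(G_0)\le32L/(T_0\rho^2)\le\theta$. Fix $t_0\in G_0$ and write $\Delta_u=e_u-e_0$. Then
\begin{equation}\label{eq:period}
\|\Delta_{\pm u}*\mu\|_1\le\rho\qquad\text{for }u\in G_0-t_0.
\end{equation}

Choose a maximal subset $\{u_1,\ldots,u_D\}$ of $G_0-t_0$ whose subset sums are distinct. Counting these sums gives $2^D\le2DN+1$, so $D\le3L$. By maximality, each $u\in G_0-t_0$ is the sum of a set $V\subseteq\{\pm u_1,\ldots,\pm u_D\}$ with $|V|\le D$. Let $\Delta_A$ be the convolution product of the $\Delta_v$ over $v\in A$, with $\Delta_\emptyset=e_0$. Expanding the product of the $e_0+\Delta_v$ gives
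\[
e_u=\sum_{A\subseteq V}\Delta_A.
\]

Put $q=\lceil\sqrt{L/\log L}\,\rceil$. Order $V$, and group the sets with $|A|\ge q$ according to their first $q$ elements $A'$. Each group sums to a translate of $\Delta_{A'}$, and there are at most $D^q$ groups. Pairing each factor of $\Delta_{A'}$ with one copy of $\mu$ and using \eqref{eq:period}, we get
\[
\Bigl\|e_u*\mu^{*q}-\sum_{A\subseteq V,\ |A|<q}\Delta_A*\mu^{*q}\Bigr\|_1\le(D\rho)^q\le\Xi^{-4q}\le N^{-4}.
\]
Take $l=ql_0\le\Xi^{10}/\theta$. Let $E_0$ be spanned by the measures $e_{t_0}*\Delta_A*\mu^{*q}$ with $A\subseteq\{\pm u_1,\ldots,\pm u_D\}$ and $|A|<q$. Its dimension is at most $(6L+1)^q\le\Xi^2$.
\end{proof}

\subsection{From separated lags to a screened menu}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
It suffices to show that a set of lags with pairwise distances greater than $\eta$ has at most $n_*$ members. A maximal such set then supplies the centers of the cells. Put $\kappa=1/K$ and $\sigma=\delta/(12K^3)$.

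\emph{Step 1: localization.} If $m_j\le\eta\delta/2$, every $R(j)$ is within $\eta\delta/2$ of $2\delta$. A separated set therefore contains at most one such lag, which we discard.

Cover $[N]$ by $O(KL)$ consecutive intervals $[s,s+B)$, where $B=\max\{1,\lfloor s/K\rfloor\}$. In each interval, the remaining lags $j$ have $m_{j-s}\ge m_j>\eta\delta/2$. Split them into $O(KL)$ classes, on each of which
\[
m_*\le m_{j-s}\le(1+\kappa)m_*
\]
for some $m_*>0$. Since $T\le K$, it is enough to prove that each class $J$ satisfies
\begin{equation}\label{eq:class}
|J|\le T\,\scr_w^N(\sigma/14).
\end{equation}
Suppose that \eqref{eq:class} fails. Then $B\ge2$, so $s\ge KB$.

\emph{Step 2: exposed lags are screened.} For $j\in J$ define
\[
\omega_j=\frac{m_*}{m_{j-s}}\in\Bigl[\frac1{1+\kappa},1\Bigr],\qquad
\phi(j)=\omega_j\bigl(w^{j-s},U(j)\bigr)\in\ell^1\times\R,
\]
with the sum norm on the product. Using $w^{j-s}$ in place of $w^j$ leaves room for the random walk in Step 4. Call $i$ \emph{exposed} in a set $J'\subseteq J$ containing it if $\phi(i)$ has distance greater than $\sigma$ from the convex hull of $\phi(J'\setminus\{i\})$. The member of a singleton counts as exposed. We claim that at most $\scr_w^N(\sigma/14)$ lags are exposed in any $J'$.

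Assume $|J'|\ge2$, and let $i$ be exposed. Separation gives a functional $(x^i,\lambda_i)$, with $\|x^i\|_\infty\le1$ and $|\lambda_i|\le1$, whose value at $\phi(i)$ exceeds its value at every other $\phi(j)$, $j\in J'$, by more than $\sigma$. Write its value at $\phi(i)$ as $\tau_im_*$. Then $|\tau_i|\le2$. After division by $\omega_j$, the separation says that
\[
W_i(j):=\langle w^{j-s},x^i\rangle+(1+\lambda_i)U(j)+(2-\tau_i)m_{j-s}
\]
satisfies
\[
W_i(i)=U(i)+2m_{i-s},\qquad W_i(j)<U(j)+2m_{j-s}-\sigma\quad(j\in J'\setminus\{i\}).
\]
Now $U(j)$ is the maximum of $\langle w^{j-s},\cdot\rangle$ over the streams that define $U$, each preceded by $s$ zeros. Likewise $m_{j-s}$ is its maximum over $[-1,1]^{\mathbb N_0}$. Both have nonnegative coefficients in $W_i$. Hence $W_i(j)$ is the maximum of $\langle w^{j-s},\cdot\rangle$ over a compact subset of $[-7,7]^{\mathbb N_0}$ that does not depend on $j$. Let $\tilde x^i$ attain this maximum for $j=i$. For distinct exposed $i$ and $j$,
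\[
\langle w^{j-s},\tilde x^j-\tilde x^i\rangle\ge W_j(j)-W_i(j)>\sigma.
\]
The streams $\frac12\mathbf1+\tilde x^i/14$ lie in $X$ and screen the lags $i-s$ with margin $\sigma/14$. This proves the claim.

\emph{Step 3: a long chain.} Put $J_0=J$, and obtain $J_{t+1}$ by removing the exposed lags from $J_t$. Since \eqref{eq:class} fails, there is some $i\in J_T$. For each $j\in J_{t+1}$, the point $\phi(j)$ is within $\sigma$ of a convex combination of $\phi(J_t\setminus\{j\})$. Use the coefficients as transition probabilities. This gives a Markov chain with $Y_0=i$ and $Y_t\in J_{T-t}$ such that
\begin{equation}\label{eq:chain}
Y_{t+1}\ne Y_t,\qquad\bigl\|\E[\phi(Y_{t+1})\mid Y_t]-\phi(Y_t)\bigr\|\le\sigma.
\end{equation}

For each pair of lags in $J$, choose a function in $\mathcal R(U,\delta)$ that witnesses their separation. The resulting finite family $\mathcal R$ satisfies condition (ii) of Lemma~\ref{lem:det}. For $R\in\mathcal R$, the quantity $\omega_j(R(j)-2\delta)$ is a linear functional of $\phi(j)$ with norm at most one. Since $R\ge\delta$ and $\sigma\le\kappa\delta$,
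\begin{align*}
\E[R(Y_{t+1})\mid Y_t=j]&\le(1+\kappa)\bigl(\omega_j(R(j)-2\delta)+\sigma+2\delta\bigr)\\
&\le(1+\kappa)(1+3\kappa)R(j)\le(1+5\kappa)R(j).
\end{align*}
This is condition (i).

\emph{Step 4: low dimension.} We find a set $G\subseteq J$ that satisfies condition (iv), and a subspace $E\subset\ell^1$ of dimension at most $d-1$, such that
\begin{equation}\label{eq:lowdim}
\operatorname{dist}(w^j,E)\le\kappa\delta\qquad(j\in G).
\end{equation}
In case (b), take $G=J$.

In case (a), let $\bar p$ be the average of the laws of $Y_0,\ldots,Y_T$. Put
\[
\gamma=\sum_j\bar p(j)\frac{\omega_j}{\omega_i}\le1+\kappa,\qquad
\nu(j-i)=\frac{\bar p(j)\omega_j}{\gamma\omega_i}\quad(j\in J).
\]
Then $\nu$ is a probability measure supported in $[-B,B]$, and $\nu(j-i)\ge\bar p(j)/2$. By \eqref{eq:chain}, $\|\sum_j\bar p(j)\phi(j)-\phi(i)\|\le T\sigma$. Taking the first component and dividing by $\omega_i$ gives
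\begin{equation}\label{eq:harmonic}
\Bigl\|w^j-\gamma\sum_t\nu(t)w^{j+t}\Bigr\|_1\le2T\sigma
\end{equation}
for $j=i-s<B$. The left shift is a contraction of $\ell^1$, so \eqref{eq:harmonic} holds for every $j\ge B$.

Apply Lemma~\ref{lem:walk} with $\theta=1/(4(T+1))$, and put $G=i+G_0$. The chain fails to stay in $G$ with probability at most $(T+1)\bar p(J\setminus G)\le1/2$. Moreover $l+1\le K$, and $(1+\kappa)^l\le e$. Every $j\in J$ is at least $KB$, so \eqref{eq:harmonic} can be iterated $l$ times:
\[
\Bigl\|w^j-\gamma^l\sum_u(e_{j-i}*\nu^{*l})(u)\,w^{i+u}\Bigr\|_1\le2eKT\sigma<\frac{\delta}{2K}.
\]
The measures $e_{j-i}*\nu^{*l}$ are supported in $[-KB,KB]$. The linear map
\[
\lambda\longmapsto\gamma^l\sum_{|u|\le KB}\lambda(u)w^{i+u}
\]
from $\ell^1(\mathbb Z)$ to $\ell^1$ has norm at most $e$. Let $E$ be the image of $E_0$. Since $eN^{-4}\le\delta/(2K)$, we obtain \eqref{eq:lowdim}.

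\emph{Step 5: contradiction.} For $j\in G$ choose a nearest point $\hat w^j\in E$. As $x$ varies, the functions $j\mapsto U(j)+2\delta-\langle\hat w^j,x\rangle$ lie in one space of dimension at most $d$. By \eqref{eq:lowdim}, they verify condition (iii). Also $\kappa\le1/T\le\eta^2/(2^{11}d^3)$. Lemma~\ref{lem:det} now gives
\[
T\le256d^3\eta^{-2}\log(22N^2)\le768d^3\eta^{-2}L,
\]
which contradicts the definition of $T$.
\end{proof}

\section{Recursive pruning by delegation}\label{sec:prune}

\subsection{Sparse outer descriptions}

A vector $v\in[0,2]^N$ describes the convex set
\[
Q(v)=\{x\in X:\ y_x(j)\le1-v_j\text{ for }j\in[N]\}.
\]
A zero coordinate imposes no constraint. When $Q(v)$ is nonempty, write $U_v$ for its profile. In this subsection, inequalities and sup-norm distances between profiles refer to $[N]$.

\begin{lemma}[Pruning within a fixed error budget]\label{lem:prune}
There are an integer $u=O(n_*L)$ and an $N$-periodic function $\pi:\mathbb Z\to[\eps/2,3\eps/4]$ with the following property. For each $h$ modulo $N$, there is a continuous map from profiles $U$ to vectors $v\in[0,2]^N$ with at most $u$ nonzero coordinates such that:
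\begin{enumerate}
\item[(i)] every $x\in X$ with $y_x\le U$ belongs to $Q(v)$;
\item[(ii)] for every $j\in[N]$ there is a lag $j^*\in[N]$, determined by $U$, $h$ and $j$, such that for every $x\in X$ with $y_x\le U$,
\[
U(j^*)-y_x(j^*)\le\pi(h+j^*)\quad\Longrightarrow\quad U_v(j)-y_x(j)\le\pi(h+j).
\]
\end{enumerate}
\end{lemma}

The same budget $\pi$ appears before and after pruning.

\begin{proof}
\emph{Step 1: a net of profiles.} Given $U$, apply Proposition~\ref{prop:cells} with $\delta=\xi$ and select one lag from each cell. Record these lags, together with the values of $U$ there rounded up to multiples of $\xi/2$. Let $Q$ be the set of $x\in X$ for which $y_x$ satisfies the recorded upper bounds. It contains the streams that define $U$.

We claim that $y_x\le U+\xi$ for all $x\in Q$. Otherwise, by convexity, some $x\in Q$ has $\max(y_x-U)=\xi$, attained at a lag $j$. The function $U+2\xi-y_x$ then belongs to $\mathcal R(U,\xi)$. It equals $\xi$ at $j$ and is at least $3\xi/2$ at the selected lag of the same cell. This is impossible because $e^{2\eta}<3/2$.

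Thus the profile of $Q$ lies between $U$ and $U+\xi$, and two profiles with the same record are within $\xi$ of each other. There are at most $N^{4n_*}$ records. Choosing one profile for each record that occurs gives a $\xi$-net $\mathcal N$. For each $W\in\mathcal N$, fix a partition from Proposition~\ref{prop:cells} with $\delta=\delta_0$, and call its parts the $W$-cells.

\emph{Step 2: seniorities.} For each residue $t$ modulo $N$, independently draw an integer $S(t)\ge0$ with $\Pr(S(t)\ge q)=2^{-q}$. With probability at least $3/4$, all these integers are at most $\ell$. Let $A(W,h)$ be the set of lags $j$ that maximize $S(h+j)$ within their $W$-cell.

The number $Y$ of maximizers in one cell satisfies $\Pr(Y=y)\le2^{1-y}$. To see this, generate the seniorities in rounds, with each remaining member surviving a round with probability $1/2$. Then $Y$ is the last nonzero population size. If the population reaches $y$, its next change is to zero with probability $2^{-y}/(1-2^{-y})\le2^{1-y}$.

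Consequently $\E2^{Y/2}<5$. Different cells are independent, so
\[
\Pr\bigl(|A(W,h)|>u\bigr)\le5^{n_*}2^{-u/2}.
\]
Take a union bound over the at most $N^{4n_*+1}$ pairs $(W,h)$. For some $u=O(n_*L)$, we can fix $S$ with $0\le S\le\ell$ and $|A(W,h)|\le u$ for all pairs. Define
\[
\pi(t)=3\eps/4-\delta_0S(t).
\]

\emph{Step 3: the pruning map.} Given $U$ and $h$, put
\[
D_j=\min\{\|U-W\|_\infty:\ W\in\mathcal N,\ j\notin A(W,h)\},
\]
with $D_j=\infty$ if there is no such $W$, and set
\[
\alpha_j=\min\{1,(D_j/\xi-1)_+\},\qquad v_j=\alpha_j(1-U(j)).
\]
This is continuous in $U$. Some $W\in\mathcal N$ is within $\xi$ of $U$, and $v$ vanishes outside $A(W,h)$, so $v$ has at most $u$ nonzero coordinates. We have $1-v_j\ge U(j)$, which proves (i). Call $j$ \emph{retained} if $\alpha_j=1$. In that case $U_v(j)\le U(j)$, and (ii) holds with $j^*=j$.

\emph{Step 4: delegation.} Suppose that $j$ is not retained. Then some $W\in\mathcal N$ within $2\xi$ of $U$ has a lag $j'$ in the cell of $j$ with $S(h+j')>S(h+j)$.

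Let $x\in X$ satisfy $y_x\le U+\delta_0/2$, and put $R_x=U+2\delta_0-y_x$. The function $W+2\delta_0-y_x$ belongs to $\mathcal R(W,\delta_0)$, and its logarithm is within $2\xi/\delta_0=2\eta$ of $\log R_x$. Hence $|\log R_x(j)-\log R_x(j')|\le6\eta$.

Repeat from $j'$, making all choices by a fixed rule, until a retained lag $j^*$ is reached. Let $q=S(h+j^*)-S(h+j)$. Then $1\le q\le\ell$, and at most $q$ moves were made. Therefore
\begin{equation}\label{eq:delegate}
|\log R_x(j)-\log R_x(j^*)|\le6\eta q\le0.06\qquad\text{whenever }y_x\le U+\delta_0/2.
\end{equation}

It follows first that $U_v\le U+\delta_0/2$. Otherwise some $x\in Q(v)$ has $\max(y_x-U)=\delta_0/2$, attained at a lag $j$ that is not retained. Then $R_x(j)=3\delta_0/2$ and $R_x(j^*)\ge2\delta_0$, contrary to \eqref{eq:delegate}.

Finally, let $x$ satisfy the hypotheses of (ii). Then $R_x(j^*)\le3\eps/4+2\delta_0\le\eps$. By \eqref{eq:delegate},
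\[
R_x(j)-R_x(j^*)\le12\eta q\eps\le q\delta_0/2.
\]
Hence
\[
U_v(j)-y_x(j)\le\delta_0/2+\pi(h+j^*)+q\delta_0/2\le\pi(h+j^*)+q\delta_0=\pi(h+j).\qedhere
\]
\end{proof}

\subsection{The Bellman scheme and its policy}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Suppose first that $w$ has finite support, of any length. We attach a vector $v$ to each tree. At a leaf, put $U=0$. At any other tree, whose successors have vectors $v^b$, put
\begin{equation}\label{eq:backup}
U(j)=\max_a\Bigl\{w_jc_a+\sum_bp_{ab}U_{v^b}(j+1)\Bigr\}.
\end{equation}
This is the profile of $\bigcup_a\bigl(c_a\oplus\sum_bp_{ab}Q(v^b)\bigr)$. In both cases obtain $v$ from $U$ by Lemma~\ref{lem:prune}, with $h$ equal to the depth.

We prove two statements by induction on the depth $h$:
\begin{enumerate}
\item[(1)] every achievable stream lies in $Q(v)$;
\item[(2)] for each $0\le j\le N$, some deterministic policy has a stream $x$ with $U_v(j)-y_x(j)\le\pi(h+j)$.
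\end{enumerate}
Every achievable stream satisfies $y_x\le U$. This is clear at a leaf, and otherwise follows from \eqref{eq:backup} and statement (1) for the successors. Lemma~\ref{lem:prune}(i) then gives (1).

For $j=N$, any policy satisfies (2), because $m_N\le\eps/2\le\pi$. For $j<N$, pass to the lag $j^*$. At a leaf, the zero stream has $U(j^*)-y_0(j^*)=0$. Otherwise, choose an action that attains \eqref{eq:backup} at $j^*$, and in each successor follow the policy for the lag $j^*+1$. The resulting stream satisfies
\[
U(j^*)-y_x(j^*)\le\pi\bigl((h-1)+(j^*+1)\bigr)=\pi(h+j^*).
\]
Lemma~\ref{lem:prune}(ii) gives (2).

Take $U_v(0)$ as the output. The stream $x$ of the policy for lag $0$ satisfies
\[
U_v(0)-3\eps/4\le E_w(x)\le\operatorname{val}(\mathcal T)\le U_v(0).
\]
This policy remembers only its current lag. Once that lag equals $N$, it may always take the first action.

It remains to count coordinates. Store the depth modulo $N$ together with the $2u$ numbers $\sum_j(j+1)^iv_j$, $0\le i<2u$. By the Vandermonde determinant, these numbers determine any vector with at most $u$ nonzero coordinates. The set of such $v\in[0,2]^N$ with $Q(v)\ne\emptyset$ is compact, so decoding is continuous on its image. Since $w$ has finite support, $U_v(j)$ is the value of a finite linear program with right-hand side affine in $v$. It is therefore continuous where the program is feasible. Thus the output is continuous on the compact set of valid states, and each backup is continuous on the closed set where all successor states are valid and have the same counter. The Tietze theorem extends these maps to their full domains. The dimension is $2u+1=O(n_*L)$.

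For general $w$, apply this construction to a truncation so long that the discarded tail is negligible compared with $\xi/K^3$. Values, screening margins and the distances in case (b) change by at most that tail. The error stays below $\eps$, and
\[
k_w(\eps)\le O(K^3L^3)\,\scr_w^N\!\Bigl(\frac{\xi}{336K^3}\Bigr).
\]
The bounds on $K$ in Section~\ref{sec:param} give \eqref{eq:main} in both cases.
\end{proof}

\subsection{Interpretation}

As play advances one stage, the depth falls by one and the lag rises by one. Their sum is unchanged, and so is the seniority of the lag in control. Each delegation strictly increases that seniority. Control therefore changes hands at most $\ell=O(\log N)$ times along any trajectory. Apart from the tail $m_N$, these are the only occasions on which the policy incurs error, although the state is pruned at every stage.

\section{Benchmark criteria}\label{sec:examples}

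\subsection{Two estimates for screening numbers}

\begin{lemma}\label{lem:examples}
Let $M\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $w$ is positive and $t_i=m_{i+M}/m_i$, there are streams $x^i\in X$ with $\langle w^i,x^i-x^j\rangle=m_i(t_i-t_j)^2$ for all $i,j$.
\item[(ii)] If $w$ is nonnegative, nonincreasing and convex, an $\eps$-screened set has at most $1+\sqrt{Mw_M/\eps}$ members in $[M,2M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the quadratic scoring rule. Let $x^j$ equal $1-t_j^2$ on its first $M$ coordinates and $1-(1-t_j)^2$ thereafter. Then
\[
\langle w^i,x^j\rangle=m_i\bigl(1-t_i(1-t_i)-(t_i-t_j)^2\bigr).
\]

For (ii), list the members as $i_0<\cdots<i_n$, with streams $x^0,\ldots,x^n$, and assume $n\ge1$. Put $g_l=i_l-i_{l-1}$ and $v^l=(w^{i_l}-w^{i_{l-1}})/g_l$. Convexity and monotonicity give $v^1\le\cdots\le v^n\le0$ coordinatewise, and $\|v^1\|_1\le w_M$. Adding the two screening inequalities for consecutive members gives $\langle v^l,x^l-x^{l-1}\rangle\ge2\eps/g_l$. Summation by parts yields
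\[
\frac{2\eps n^2}{M}\le\sum_l\frac{2\eps}{g_l}
\le\langle v^n,x^n\rangle-\sum_{l<n}\langle v^{l+1}-v^l,x^l\rangle-\langle v^1,x^0\rangle\le w_M.\qedhere
\]
\end{proof}

In (ii), $Mw_M\le1$, so $\scr_w^N(\eps)=O(\eps^{-1/2}\log N)$. With $N$ as in Theorem~\ref{thm:main}, every convex nonincreasing discount sequence with $\|w\|_1\le1$ therefore has $k_w(\eps)\le\eps^{-1/2}N^{o(1)}$.

\subsection{Power-law discounting}

\begin{corollary}
Let $\beta>1$ and $w_n=(n+1)^{-\beta}/\zeta(\beta)$. For sufficiently small $\eps$,
\[
c\,\eps^{-1/(\beta+1)}\le k_w(\eps)\le\eps^{-1/(\beta+1)}\bigl(\log(1/\eps)\bigr)^{C'},
\]
where $c,C'>0$ depend only on $\beta$.
\end{corollary}

\begin{proof}
We have $m_i\asymp i^{1-\beta}$ and $w_i/m_i=(\beta-1+o(1))/i$. For large $M$ and $M\le i<2M$, the ratio $t_i$ is bounded below, and
\[
\frac{t_{i+1}}{t_i}=\frac{1-w_{i+M}/m_{i+M}}{1-w_i/m_i}\ge1+\frac{\beta-1}{7M}.
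\]
By Lemma~\ref{lem:examples}(i), these $M$ lags are screened with a margin of order $M^{-\beta-1}$. Conversely, sum Lemma~\ref{lem:examples}(ii) over the powers of two $M$ with $m_M\ge\eps$:
\[
\scr_w(\eps)\le1+\sum_M\min\bigl\{M,\,1+\sqrt{M^{1-\beta}/\eps}\bigr\}=O\bigl(\eps^{-1/(\beta+1)}\bigr).
\]
Hence $\scr_w(\eps)\asymp\eps^{-1/(\beta+1)}$.

We now check case (b) of the theorem. For every $j\ge0$, the function $(z+j)^{-\beta}$ is holomorphic and bounded by $(M/2)^{-\beta}$ on $|z-3M/2|\le M$. Its Taylor polynomial of degree $q$ approximates it on $[M,2M)$ within $2^{-q}(M/2)^{-\beta}$. Use this on $O(\log(1/\eps))$ dyadic blocks, with $q=O(\log(1/\eps))$, and use zero beyond them. Every $w^j$ is then within $\eps^2$ of one space of dimension $O(\log^2(1/\eps))$. Since $N$ can be taken polynomial in $1/\eps$, case (b) applies.
\end{proof}

For comparison, storing one value for each lag up to the effective horizon takes order $\eps^{-1/(\beta-1)}$ coordinates. That exponent diverges as $\beta\downarrow1$, while the optimal exponent stays below $1/2$.

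\subsection{Small Hankel rank does not make control cheap}

\begin{corollary}[Two discount rates]
Let $M\ge2$ be an integer, let $\gamma=2^{-1/M}$, and let $w_n=\frac12(1-\gamma)\gamma^n+\frac12(1-\gamma^2)\gamma^{2n}$. For $M^{-2}\le\eps<1$,
\[
c\,\eps^{-1/2}-1\le k_w(\eps)\le\eps^{-1/2}\bigl(\log(16M)\bigr)^{C'},
\]
with absolute constants $c,C'>0$.
\end{corollary}

\begin{proof}
For $0\le i\le M$ we have $m_i\ge3/8$ and $t_i=\frac14+\frac1{4(1+\gamma^i)}$, whose increments are of order $1/M$. By Lemma~\ref{lem:examples}(i), lags in this range with a spacing of order $M\sqrt\eps$ are $3\eps$-screened. This gives the lower bound. The weights are convex and have Hankel rank two, so Lemma~\ref{lem:examples}(ii) and case (b), with $N=16M^2$, give the upper bound.
\end{proof}

\begin{corollary}[Exponential dependence on rank]
For every $q\ge1$ there are positive weights with $\|w\|_1=1$ and Hankel rank $2q+1$ for which $k_w(1/(9q^2))\ge2^q-1$.
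\end{corollary}

\begin{proof}
Choose $\theta_1,\ldots,\theta_q$ so that $1,\theta_1,\ldots,\theta_q$ are rationally independent. Put $f_n=1+q^{-1}\sum_l\cos(2\pi\theta_ln)$, and normalize $w_n\propto\gamma^nf_n$. These weights are positive and have $2q+1$ distinct exponential modes. For the streams $x^j_n=f_{n+j}/2$,
\[
\lim_{\gamma\uparrow1}\langle w^i,x^j\rangle=\frac12+\frac1{4q^2}\sum_l\cos\bigl(2\pi\theta_l(i-j)\bigr).
\]
By Kronecker's theorem, there are $2^q$ lags $i$ for which the points $(i\theta_l)_l$ modulo one are arbitrarily close to the distinct points of $\{0,1/2\}^q$. Their limiting margins can be made to exceed any number below $1/(2q^2)$. For $\gamma$ close to one, these lags are therefore $1/(3q^2)$-screened. Apply the lower bound in Theorem~\ref{thm:main}.
\end{proof}

\section{Related work and discussion}\label{sec:related}

\subsection{Relation to general discounting and approximate dynamic programming}

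The closest work is Xu's \cite{xu}. From it we take the weighted criteria, the exclusion of calendar time, and Euclidean dimension under continuity as the measure of memory. Its lower bound concerns exact evaluation and uses invariance of domain. Ours uses the Borsuk--Ulam argument of nonlinear width theory \cite{dhm}. Marthe, Garivier and Vernade \cite{mgv} also separate evaluation from optimization, for exact recursions on functionals of the return distribution.

When calendar time is available, optimal policies for mixtures of discount rates and related weights are studied in \cite{fs,cs}. Time-dependent Bellman operators for general discounting appear in \cite{mck}. Fedus et al.\ \cite{fedus} represent hyperbolic values through several exponentially discounted values.

For evaluation, such representations are very efficient. Power laws have exponential-sum approximations with $O(\log^2(1/\eps))$ terms \cite{bm}, and Song \cite{song} proves that this order is optimal for linear-state forecasting. Our power-law bound shows that no continuous Bellman scheme of comparable size computes optimal precommitment values. We know of no earlier characterization of the dimension needed for that task.

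The exponent $1/2$ for a single approximation of a planar convex body is classical \cite{dudley}. Approximation schemes that compress value functions repeatedly, such as \cite{halman}, divide the permitted error among the stages. Lemma~\ref{lem:prune} divides it among logarithmically many seniority levels.

\subsection{Sources of the proof techniques}

Keeping error fixed under repeated merging is the aim of mergeable summaries \cite{merge}, and the q-digest \cite{qdigest} assigns one error allowance to each level of a hierarchy. The random seniorities are distributed like the levels of a skip list \cite{pugh}. Our setting also requires closure under maxima and time shifts.

The regret distance is a form of Thompson's metric \cite{thompson}. It is related to the Macbeath regions used in polytope approximation \cite{afm}. The maximal-determinant basis in Lemma~\ref{lem:det} is a barycentric spanner \cite{ak}. Lemma~\ref{lem:walk} combines the entropy-increment method for random walks \cite{kv} with dissociated sets from additive combinatorics \cite{tv}. Its use is inspired by finite-dimensionality theorems for harmonic functions \cite{kleiner}.

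\subsection{Scope and limitations}

The theorem counts stored coordinates. The pruning map uses a net that may be exponentially large, and we give no bound on the cost of a backup. The guarantee is for the worst case over all finite decision problems, and a particular MDP may need less memory.

We do not know whether the factor in case (a) can always be made polylogarithmic. We also do not know whether the same dimension is attainable without counting backups, through a stationary fixed-point equation. Nonsummable weights are not covered.

\section{Conclusion}

For summable time weights, Hankel rank governs exact evaluation, while approximate optimization is governed by the number of lags that a menu can tell apart. A screened menu forces the memory to be large. Delegation shows that nearly the same memory suffices through any number of Bellman backups. With $\|w\|_1\le1$ and $N$ as in Theorem~\ref{thm:main},
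\[
\boxed{\ \scr_w(3\eps)-1\ \le\ k_w(\eps)\ \le\ N^{o(1)}\,\scr_w\bigl(\eps/N^{o(1)}\bigr).\ }
\]

\end{document}
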